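# Conformal Risk Control under Non-Monotone Losses: Minimax-Optimal Selection at the Parametric Rate

Claude

*Autonomous unpublished manuscript*

*Abstract:* Conformal risk control (CRC) tunes a predictor so that its expected loss stays below a target level. When the loss is not monotone and the tuning parameter ranges over $m$ grid points, the CRC rule needs a correction of order $\sqrt{\log(m)/n}$, where $n$ is the number of calibration observations. This order is known to be sharp for that rule. Its necessity for other rules was left unresolved.

We show that the resolution of the grid has no first-order cost. For arbitrary bounded losses and an arbitrary risk curve with a safe endpoint, we construct a selector that controls the expected loss exactly and, with high probability, cannot be lowered by one grid step except within a margin of order $1/\sqrt n+\log(m)/n$. If the selector must also compete with $k$ prespecified parameters at confidence $1-\delta$, the minimax margin over all rules has order $\sqrt{\log(k/\delta)/n}$ whenever $\log m\le\sqrt n$.

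The proof reduces the search for a level crossing to two searches of the same kind with less noise. Iterating this reduction removes the union bound from the leading term.

## 1. Introduction

Predictive systems in medicine and other safety-critical fields need error guarantees that do not depend on a correct model. Conformal prediction supplies such guarantees for coverage (Vovk et al., 2005), and conformal risk control supplies them for more general losses (Angelopoulos et al., 2024).

Let $\Lambda=\{\lambda_1<\dots<\lambda_m\}$, $m\ge2$, index a family of prediction rules, with smaller parameters preferred. Write $L_i(\lambda)\in[0,1]$ for the loss on observation $i$; any other finite bound is handled by rescaling. The vectors $(L_i(\lambda))_{\lambda\in\Lambda}$, $1\le i\le n+1$, are i.i.d., and their coordinates may be arbitrarily dependent. Put
$$
R(\lambda)=\mathbb E[L_1(\lambda)],\qquad \hat R_n(\lambda)=\frac1n\sum_{i=1}^nL_i(\lambda).
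$$
Given $\alpha\in(0,1)$, the aim is to choose $\hat\lambda$ from the first $n$ observations so that $\mathbb E[L_{n+1}(\hat\lambda)]\le\alpha$. The CRC rule takes the first $\lambda$ with $n\hat R_n(\lambda)+1\le(n+1)\alpha$, and its guarantee rests on monotonicity of every loss curve.

Aldirawi, Li and Guo (2026) dropped monotonicity. They proved that the excess risk of the CRC rule is $O(\sqrt{\log(m)/n})$ when $R(\lambda_m)\le\alpha$, and that this order is attained. They describe a trade-off in which a finer grid needs more calibration data. As they point out, their lower bound covers the CRC rule only.

In this paper we ask whether the trade-off belongs to the problem or to the rule. A large grid serves two purposes. It provides *resolution*, so that the selected parameter can lie at the edge of a feasible region. It also permits *exploration*, so that an isolated feasible region can be discovered. We prove that only exploration has a first-order cost. Without any assumption on the shape of the losses or of $R$, the edge of a feasible region can be located with a risk margin of
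$$
C\left(\sqrt{\frac{\log(1/\delta)}{n}}+\frac{\log(m/\delta)}{n}\right)
$$
at confidence $1-\delta$. The first term is the order of accuracy with which the risk of one fixed parameter can be estimated.

**Contributions.**

1. We construct a selector with exact expected-risk control whose margin involves $m$ only through a term of order $\log(m)/n$.
2. We determine the minimax margin, over all selection rules, for every grid with $\log m\le\sqrt n$ and every amount of exploration.
3. We show that no choice of cutoff brings CRC or risk monotonization to this rate.
4. We derive improved guarantees for continuous parameters, for arbitrarily fine grids, and under distribution shift.

**Organization of the paper.** Section 2 discusses earlier work. Section 3 states the main results and describes the selector. Section 4 treats structured risk curves, Section 5 compares the selector with bisection, and Section 6 covers distribution shift. Section 7 concludes. The remaining proofs are in the supplementary material that follows the references.

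## 2. Related Work

Angelopoulos et al. (2024) introduced CRC and proposed monotonizing either the losses or the empirical risk. Risk-controlling prediction sets (Bates et al., 2021) and learn-then-test (Angelopoulos et al., 2025) give high-probability guarantees. Testing sequentially from the safe end of the grid is valid without a multiplicity correction, but noise can stop it early; see Proposition 1. Angelopoulos (2026) and Prinster et al. (2026) obtain expectation bounds for non-monotone losses under stability conditions. For general bounded losses, Angelopoulos (2026) and Aldirawi et al. (2026) rely on uniform concentration over the grid.

Locating a level crossing is also the subject of noisy binary search. When each observation concerns one grid point and the means are monotone, accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-2}\log m)$ observations (Karp and Kleinberg, 2007; Gretta and Price, 2023). A calibration observation reveals a whole curve and can be reused. Juditsky and Nemirovski (2018) reuse one observation throughout a bisection and pay a union bound over its steps only. Section 5 adapts their argument, which leaves a factor $\sqrt{\log\log m}$.

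We use two established tools. One is Maurey's sampling argument for sparse approximation in a convex hull (Pisier, 1981). The other is the addition of noise to the answers of adaptively chosen queries (Dwork et al., 2015; Bassily et al., 2016). Lemma 1 is a version of the variance-sensitive bound of Feldman and Steinke (2018), and its proof follows their approach and the information argument of Russo and Zou (2016). To our knowledge, the recursive reduction in Section 3.3 and the resulting rate are new.

## 3. Main Results

Risk control alone is achieved by always returning a safe endpoint, so a minimax statement must include a tightness requirement. Fix $\delta\in(0,1/8]$ and a *benchmark set* $\Lambda_0\subseteq\Lambda$ that contains $\lambda_m$. Put $k=|\Lambda_0|$ and $\alpha_*=\min\{\alpha,1-\alpha\}$.

A possibly randomized selector $\hat\lambda$ **has margin $\gamma>0$** if the following hold for every distribution with $R(\lambda_m)\le\alpha-\gamma$.

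- **(V)** $\mathbb E[L_{n+1}(\hat\lambda)]\le\alpha$.
- **(T)** With probability at least $1-\delta$, we have $R(\lambda)>\alpha-\gamma$ for every $\lambda<\hat\lambda$ that is the grid predecessor of $\hat\lambda$ or belongs to $\Lambda_0$.

For $k=1$, condition (T) asks that $\hat\lambda$ be locally minimal at the full resolution of the grid. For $k=m$, it asks for global minimality. Throughout, $C$ denotes a universal constant whose value may change between occurrences.

### 3.1 The Cost of Scanning the Grid

Fix a deterministic cutoff $t$. The *forward rule* returns the first $\lambda$ with $\hat R_n(\lambda)\le t$. The *backward rule* returns the first $\lambda$ with $\max_{\lambda'\ge\lambda}\hat R_n(\lambda')\le t$. Both default to $\lambda_m$. Level-adjusted CRC is a forward rule. Risk monotonization and fixed-sequence testing with Hoeffding bounds are backward rules.

**Proposition 1 (Scanning rules).** *Let $m\ge4$ and $n\ge4/\alpha_*^2$. If a forward or backward rule has margin $\gamma\le\alpha_*/2$, even with $k=1$, then*
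$$
\gamma\ \ge\ \frac{\sqrt{\alpha_*\log(m/4)}-2}{4\sqrt n}.
$$

The proof is in Appendix A. A better rate therefore requires a different kind of selector.

### 3.2 Main Result for Non-Monotone Losses

Let $v\in(0,1]$ be a known bound on $\max_\lambda\mathbb E[L_1(\lambda)^2]$. The choice $v=1$ is always available.

**Theorem 1 (Risk control at the parametric rate).** *Let*
$$
\gamma=C\left(\sqrt{\frac{v\log(k/\delta)}{n}}+\frac{\log(m/\delta)}{n}\right).
$$
*There is a selector that satisfies (V) and (T) for every distribution with second moments at most $v$ and $R(\lambda_m)\le\alpha-\gamma$. On the event of probability at least $1-\delta$ in (T), it also satisfies $R(\hat\lambda)\le\alpha$.*

The theorem follows from a statistical form of the intermediate value theorem. For $\tau\in\mathbb R$ and $1\le b\le m$, call $i\in\{1,\dots,b\}$ an *$\varepsilon$-crossing* if
$$
\big[\,i=1\ \text{ or }\ R(\lambda_{i-1})\ge\tau-\varepsilon\,\big]
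\quad\text{and}\quad
\big[\,i=b\ \text{ or }\ R(\lambda_i)\le\tau+\varepsilon\,\big].
$$

**Theorem 2 (Locating a crossing).** *For all $\tau$ and $b$, the procedure of Section 3.3 returns an $\varepsilon$-crossing with probability at least $1-\delta$, where*
$$
\varepsilon=C\left(\sqrt{\frac{v\log(1/\delta)}{n}}+\frac{\log(m/\delta)}{n}\right).
$$

Both proofs are in Appendix C.

**Remark 1.** Suppose only that $R(\lambda_m)\le\alpha$, and apply Theorem 1 at level $\alpha+\gamma<1$. The expected loss is then at most $\alpha+\gamma$. With probability at least $1-\delta$, the predecessor of $\hat\lambda$, if there is one, has risk strictly above $\alpha$.

**Implications and interpretation.** Bernstein's inequality with a union bound gives uniform accuracy of order $\sqrt{v\log(m/\delta)/n}+\log(m/\delta)/n$. Theorem 2 deletes $m$ from the first term. It does so although $R$ may cross the level any number of times, and although most crossings of $\hat R_n$ may be spurious. For $v=1$, a grid with $e^{\sqrt n}$ points costs the same, up to a constant, as a grid with two points.

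### 3.3 The Selection Procedure

Consider a stretch of consecutive grid points. Either some average of their losses has substantially less noise, or the losses share a large common component, which can be estimated once and subtracted. We cut the grid into minimal blocks of the first kind. One search over the block averages locates the crossing coarsely. By minimality, what remains is a stretch of the second kind, and a second search finishes there.

Both searches face second moments smaller by a factor $2/3$. At depth $j$ there are thus $O(2^j)$ quantities to estimate, each with second moment at most $(2/3)^jv$. Answering $Q$ adaptive queries from one sample inflates the variance by about $\sqrt Q$. Since $\sqrt2\cdot\frac23<1$, the errors are summable over $j$.

**Parameters and data.** Put
$$
\ell=\log(m/\delta),\qquad r=\lceil\log_2(4/\delta)\rceil,\qquad v_j=(2/3)^jv,
$$
$$
\kappa=\min\Big\{\frac{\ell}{r},\ \frac{nv}{C_0\ell}\Big\},\qquad J=\max\{0,\lfloor\log_{3/2}\kappa\rfloor\},
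$$
where $C_0$ is a sufficiently large universal constant. Set aside the following disjoint subsamples:

- for each $0\le j<J$, a sample $G_j$ of size $\lceil4000\,\ell/v_j\rceil$;
- for each $0\le j<J$ and each of $r$ repetitions, a sample $S_j$ of size $N_j=\lfloor n/(10r(j+1)^2)\rfloor$;
- two samples $U$ and $U'$ of size $\lfloor n/5\rfloor$.

**Building the hierarchy.** A *chain* is a finite family $(h_i)$ of real functions of one loss vector, indexed by consecutive integers. Level $0$ consists of the single chain $h_i(L)=L(\lambda_i)$, $1\le i\le m$.

Let $(h_i)$ be a chain at level $j<J$, and let $\|\cdot\|_j$ be the empirical $L^2$ seminorm on $G_j$. Call a nonempty set of indices *wide* if the convex hull of its functions contains some $g$ with $\|g\|_j^2\le v_j/2$.

Read the indices from left to right, closing a *block* as soon as the indices collected since the previous block form a wide set. Denote the blocks by $B_1,B_2,\dots$; some final indices may be left over. The last index of a block is a *separator*. A *run* is a maximal nonempty set of consecutive non-separators. No run is wide.

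The chain produces the following chains at level $j+1$.

- The *coarse chain* $(\bar h_t)$, if there is at least one block. Here $\bar h_t$ minimizes $\|\cdot\|_j$ among averages of ten functions indexed by $B_t$, with repetitions allowed.
- For each run $A$, the *centered chain* $(h_i-c_A)_{i\in A}$. Here $c_A$ minimizes $\|\cdot\|_j$ over the convex hull of $\{h_i:i\in A\}$.

All ties are broken by a fixed measurable rule.

**Searching the hierarchy.** To *query* a function at level $j<J$ is to compute its mean on $S_j$ and add independent $\mathcal N(0,\eta_j^2)$ noise, where
$$
\eta_j^2=\frac{v_j\sqrt{Q_j}}{N_j},\qquad Q_j=22\cdot2^j.
$$
Write $(a,b)$ for the integers strictly between $a$ and $b$. The routine $\mathrm{Search}_j(H,a,b,\tau)$ takes a level-$j$ chain $H=(h_i)$ and integers $a<b$ such that $(a,b)$ consists of indices of $H$. It returns an element of $\{a+1,\dots,b\}$.

For $j=J$, it returns the first $i\in(a,b)$ for which the mean of $h_i$ on $U$ is at most $\tau$, or $b$ if there is none. For $j<J$, it performs three steps.

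1. If some blocks are contained in $(a,b)$, let them be $B_{p+1},\dots,B_{q-1}$ and compute $t=\mathrm{Search}_{j+1}((\bar h_s),p,q,\tau)$.
   - If $t-1>p$, query the ten functions averaged in $\bar h_{t-1}$ and move $a$ to the index with the largest answer.
   - If $t<q$, query the ten functions averaged in $\bar h_t$ and move $b$ to the index with the smallest answer.
2. If $(a,b)$ now contains a separator $z$, query $h_z$. Move $a$ to $z$ if the answer exceeds $\tau$, and move $b$ to $z$ otherwise.
3. If $b=a+1$, return $b$. Otherwise $(a,b)$ lies in one run $A$ (Lemma 3). Query $c_A$, call the answer $y$, and return $\mathrm{Search}_{j+1}((h_i-c_A)_{i\in A},a,b,\tau-y)$.

**Final choice.** Apply $\mathrm{Search}_0$ to the level-$0$ chain with arguments $0,b,\tau$. Do this $r$ times, each time with new samples $S_j$ and new noise. The *violation* of an index is the least $\varepsilon\ge0$ for which it is an $\varepsilon$-crossing. Return the output whose violation is smallest when $R$ is replaced by the empirical risk on $U'$.

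### 3.4 Sharpness over All Selection Rules

**Proposition 2 (Minimax lower bound).** *For every $m\ge2$ and every benchmark set, a selector with margin $\gamma$ satisfies*
$$
\gamma\ \ge\ \min\left\{\frac{\alpha_*}{2},\ \frac1{12}\sqrt{\frac{\alpha_*\log(k/\delta)}{n}}\right\}.
$$

Combine this with Theorem 1 for $v=1$. If $\log(k/\delta)\le n$ and $\log m\le\sqrt{n\log(k/\delta)}$, then the minimax margin is
$$
\gamma^\star\asymp\sqrt{\frac{\log(k/\delta)}{n}},
$$
with constants depending only on $\alpha$. At $k=m$ and fixed $\delta$, this shows that the rate of Aldirawi et al. (2026) is optimal over all rules when global minimality is demanded. At $k=1$, the rate is parametric.

## 4. Guarantees under Structured Risk Functions

The assumptions in this section concern only $R$. The individual loss curves remain arbitrary. We take $k=v=1$.

### 4.1 Continuous Parameters under Lipschitz Risk

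**Corollary 1.** *Let the parameter range over $[0,1]$, and let $R$ be $K$-Lipschitz for a known $K\ge1$. Put*
$$
\gamma=C\left(\sqrt{\frac{\log(1/\delta)}n}+\frac{\log(Kn/\delta)}n\right).
$$
*There is a selector such that, whenever $R(1)\le\alpha-\gamma$, condition (V) holds and, with probability at least $1-\delta$,*
$$
R(\hat\lambda)\le\alpha\qquad\text{and}\qquad\big[\,\hat\lambda=0\ \text{ or }\ R(\hat\lambda)>\alpha-\gamma-1/n\,\big].
$$

*Proof.* Apply Theorem 1 to $\lceil Kn\rceil+1$ equally spaced points. The risks of adjacent points differ by at most $1/n$. ∎

The rate is $n^{-1/2}$ for $K$ as large as $e^{\sqrt n}$. For fixed $K$, Aldirawi et al. (2026) obtain an excess risk of order $\sqrt{\log(n)/n}$ and require every loss curve to be Lipschitz.

### 4.2 Monotone and U-Shaped Risk

**Corollary 2.** *On the event in (T),*
$$
\hat\lambda\le\min\Big\{\lambda\in\Lambda:\max_{\lambda'\ge\lambda}R(\lambda')\le\alpha-\gamma\Big\}.
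$$
*If $R$ is non-increasing, or first non-increasing and then non-decreasing, the right side is the smallest grid point with risk at most $\alpha-\gamma$.*

*Proof.* If $\hat\lambda$ were larger, its predecessor would have risk at most $\alpha-\gamma$, contrary to (T). Under either shape condition, $\{R\le\alpha-\gamma\}$ is an interval of the grid containing $\lambda_m$. ∎

## 5. Comparison with Bisection

Bisection on a reused sample does not reach the rate of Theorem 2, but its bound is better on extremely fine grids.

**Proposition 3 (Arbitrarily fine grids).** *A randomized bisection returns an $\varepsilon$-crossing with probability at least $1-\delta$ for $\varepsilon=C\sqrt{\log(\log(2m)/\delta)/n}$. Consequently, for every $m$ there is a selector with margin*
$$
C\sqrt{\frac{\log\big(k\log(2m)/\delta\big)}{n}}.
$$

The table lists the orders of the margins for $k=1$ and fixed $\alpha$ and $\delta$.

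| Selector | Order of the margin |
|---|---|
| Level-adjusted CRC or risk monotonization | $\sqrt{\log(m)/n}$ |
| Bisection (Proposition 3) | $\sqrt{\log\log(m)/n}$ |
| Theorem 1 | $1/\sqrt n+\log(m)/n$ |
| Lower bound for all selectors | $1/\sqrt n$ |

## 6. Extension to Distributional Shift

Suppose the test distribution has a known density $w\le W$ with respect to the calibration distribution.

**Corollary 3.** *There is a selector for which the conclusions of Theorem 1 hold for the test risk $R_{\mathrm{test}}$, provided $R_{\mathrm{test}}(\lambda_m)\le\alpha-\gamma$, where*
$$
\gamma=C\left(\sqrt{\frac{W\log(k/\delta)}n}+\frac{W\log(m/\delta)}n\right).
$$

*Proof.* Under the calibration distribution, $wL(\lambda)/W$ lies in $[0,1]$ and has mean $R_{\mathrm{test}}(\lambda)/W$. Its second moment is at most $\mathbb E[w^2]/W^2\le1/W$. Apply Theorem 1 at level $\alpha/W$ with $v=1/W$, and multiply by $W$. ∎

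The corresponding concentration term in Aldirawi et al. (2026) has order $W\sqrt{\log(m)/n}$.

## 7. Conclusion

A valid and locally minimal parameter can be selected at the parametric rate for arbitrary bounded losses, on grids with up to $e^{\sqrt n}$ points. In this range the minimax margin depends on the number of parameters with which the selector must compete, and not on the resolution of the grid.

Two limitations remain. First, the constants in Theorem 2 are large. The result identifies the optimal rate, and we do not claim a numerical gain at moderate sample sizes. Second, for fixed $k$ and $\delta$ and for $\log m\gg\sqrt n$, Propositions 2 and 3 leave a gap of order $\sqrt{\log\log m}$.

---

# Supplementary Material

Appendix A proves Proposition 1, Appendix B contains three lemmas, and Appendix C proves the other results.

## A. Analysis of the Scanning Rules

Let $\mathbb P_p$ be the law of $n$ independent $\mathrm{Bern}(p)$ variables. As in Aldirawi et al. (2026), the Cauchy–Schwarz inequality gives, for every event $E$,
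$$
\mathbb P_q(E)^2\le\mathbb P_p(E)\,\mathbb E_p\Big[\Big(\frac{d\mathbb P_q}{d\mathbb P_p}\Big)^2\Big],
\qquad
\mathbb E_p\Big[\Big(\frac{d\mathbb P_q}{d\mathbb P_p}\Big)^2\Big]=\Big(1+\frac{(p-q)^2}{p(1-p)}\Big)^n. \tag{A.1}
$$
If $p=\alpha\pm\gamma$ and $\gamma\le\alpha_*/2$, then $p(1-p)\ge\alpha_*/4$.

Let $\mathsf P_0$ be the model with independent Bernoulli coordinates, with mean $\alpha-\gamma$ at $\lambda_m$ and mean $\alpha+\gamma$ elsewhere. In this model, (V) implies
$$
\mathsf P_0(\hat\lambda=\lambda_m)\ge1/2. \tag{A.2}
$$

*Proof of Proposition 1.* Consider the forward rule. If all losses equal $\alpha-\gamma$, then (T) forces $t\ge\alpha-\gamma$. Let $\pi$ be the $\mathbb P_{\alpha+\gamma}$-probability that the sample mean is at most $\alpha-\gamma$. By (A.2), $(1-\pi)^{m-1}\ge1/2$, so $\pi\le1/(m-1)$.

By Chebyshev's inequality, the same event has probability at least $3/4$ under $\mathbb P_q$, where $q=\alpha-\gamma-n^{-1/2}\ge0$. Hence (A.1) gives
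$$
\frac1{m-1}\ge\pi\ge\frac9{16}\exp\Big(-\frac{4(2\gamma\sqrt n+1)^2}{\alpha_*}\Big).
$$
Since $9(m-1)/16\ge m/4$, the claim follows.

For the backward rule, take deterministic losses equal to the means of $\mathsf P_0$. Then (V) forces $t<\alpha+\gamma$. Next take independent $\mathrm{Bern}(\alpha-\gamma)$ coordinates. Then (T) forces $\hat\lambda=\lambda_1$ with probability at least $1/2$. Thus $(1-\pi')^m\ge1/2$, where $\pi'$ is the $\mathbb P_{\alpha-\gamma}$-probability that the sample mean is at least $\alpha+\gamma$. Repeat the calculation with $q=\alpha+\gamma+n^{-1/2}\le1$. ∎

## B. Lemmas

Write $Ph$ for the population mean of $h$ and $P_Nh$ for its mean over $N$ i.i.d. observations. We use two standard inequalities (Boucheron et al., 2013).

*Bernstein's inequality.* If $|h|\le1$ and $Ph^2\le\sigma^2$, then with probability at least $1-2e^{-x}$,
$$
|P_Nh-Ph|\le\sqrt{2\sigma^2x/N}+x/N. \tag{B.1}
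$$

*The variational bound for mutual information.* If $F$ is bounded and $S'$ is a copy of $S$ independent of $Y$, then
$$
\mathbb E F(S,Y)\le I(S;Y)+\log\mathbb E e^{F(S',Y)}. \tag{B.2}
$$

**Lemma 1 (Adaptive queries).** *Let $S=(Z_1,\dots,Z_N)$ be i.i.d. For $i=1,\dots,Q$, let $g_i$ be a function determined by $Y_1,\dots,Y_{i-1}$ that always satisfies $|g_i|\le1$ and $Pg_i^2\le\sigma^2$. Let*
$$
Y_i=P_Ng_i+\eta\xi_i,\qquad \eta^2=\sigma^2\sqrt Q/N,
$$
*where the $\xi_i$ are i.i.d. standard normal and independent of $S$. If $N\sigma^2\ge\sqrt Q$, then*
$$
\mathbb E\max_{i\le Q}|Y_i-Pg_i|\le\big(5+\sqrt{2\log(2Q)}\big)\eta.
$$

*Proof.* Put $Y=(Y_1,\dots,Y_Q)$ and $I=I(S;Y)$. By the chain rule and independence of the observations,
$$
I=\sum_tI(Z_t;Y,Z_{<t})\le\sum_tI(Z_t;Y,Z_{-t})=\sum_tI(Z_t;Y\mid Z_{-t}).
$$
The $t$th term is at most the expected relative entropy of the law of $Y$ given $S$ with respect to any law depending only on $Z_{-t}$. Choose the law obtained by deleting the summand $g_i(Z_t)/N$ from every answer. The chain rule for relative entropy then bounds this term by $\sum_i\mathbb E[g_i(Z_t)^2]/(2N^2\eta^2)$. Therefore
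$$
I\le\frac1{2N\eta^2}\sum_{i=1}^Q\mathbb E[P_Ng_i^2]<\infty.
$$

Apply (B.2) with $F=NP_Ng_i^2$. Since $e^x\le1+2x$ on $[0,1]$, we obtain $\mathbb E[P_Ng_i^2]\le2\sigma^2+I/N$. Substitution gives
$$
I\le\sqrt Q+\frac{\sqrt Q}{2N\sigma^2}\,I\le\sqrt Q+\frac I2,
$$
so $I\le2\sqrt Q$.

Let $s=\eta/\sigma^2$, which is at most $1$. Because $e^x\le1+x+x^2$ on $[-1,1]$, every fixed admissible $g$ satisfies $\mathbb E e^{\pm s(g(Z)-Pg)}\le e^{s^2\sigma^2}$. Apply (B.2) with $F=sN\max_i|P_Ng_i-Pg_i|$, and use $\log(2Q)\le2\sqrt Q$:
$$
\mathbb E\max_i|P_Ng_i-Pg_i|\le\frac{I+\log(2Q)}{sN}+s\sigma^2\le\frac{4\sqrt Q}{sN}+\eta=5\eta.
$$
Finally, $\mathbb E\max_i|\xi_i|\le\sqrt{2\log(2Q)}$. ∎

**Lemma 2 (Contraction of second moments).** *At every level, the chains contain $m$ functions in total, each bounded by $1$ in absolute value. With probability at least $1-\delta/4$ over $G_0,\dots,G_{J-1}$, every function $h$ at every level $j\le J$ satisfies $Ph^2\le v_j$.*

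*Proof.* Each separator contributes one function to a coarse chain, and each non-separator contributes one to a centered chain. The total number is therefore preserved.

Every chain has the form $h_i=f_i-f$, where the $f_i$ and the common function $f$ take values in $[0,1]$. This holds at level $0$ with $f=0$. Averaging preserves the form. Subtracting $c_A$ replaces $f$ by a convex combination of the $f_i$. Hence $|h_i|\le1$.

The moment bound holds at level $0$. Suppose it holds at level $j<J$, and condition on $G_0,\dots,G_{j-1}$, which determine that level. Any two of its functions satisfy $P(hh')^2\le v_j$. By (B.1) with $x=4\ell$, outside an event of probability $2m^2e^{-4\ell}$, all pairs satisfy
$$
|\langle h,h'\rangle_j-P(hh')|\le\Big(\sqrt{\tfrac8{4000}}+\tfrac4{4000}\Big)v_j\le\frac{v_j}{20}. \tag{B.3}
$$
By bilinearity, (B.3) extends to all convex combinations of these functions.

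*Coarse chains.* A block is wide, so it has a convex combination $g$ with $\|g\|_j^2\le v_j/2$. Draw ten functions independently according to the weights of $g$. Their average has expected squared seminorm at most
$$
\|g\|_j^2+\tfrac1{10}\max_i\|h_i\|_j^2\le0.605\,v_j.
$$
The minimizer $\bar h_t$ does at least as well. By (B.3), $P\bar h_t^2\le0.655\,v_j\le v_{j+1}$.

*Centered chains.* A run $A$ is not wide, so $\|c_A\|_j^2>v_j/2$. Optimality of $c_A$ gives $\langle h_i,c_A\rangle_j\ge\|c_A\|_j^2$ for all $i\in A$. By (B.3),
$$
P(h_i-c_A)^2\le v_j-2\langle h_i,c_A\rangle_j+\|c_A\|_j^2+\tfrac3{20}v_j\le0.65\,v_j\le v_{j+1}.
$$

Since $J\le\ell\le m/\delta$, the total failure probability is at most $2Jm^2e^{-4\ell}\le2\delta^3/m\le\delta/4$. ∎

The last lemma is deterministic. Although level $j$ may be visited $2^j$ times, its errors enter the result only through their maximum.

**Lemma 3 (Accuracy of the search).** *The routine is well defined, and one execution of $\mathrm{Search}_0$ makes at most $Q_j$ queries at level $j<J$. In that execution, let $e_j$ be the largest absolute difference between a level-$j$ answer and the population mean of the queried function, or $0$ if there is no such query. Let $e_J$ be the largest absolute error of the means on $U$ of the level-$J$ functions. Put*
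$$
E_j=e_J+2\sum_{s=j}^{J-1}e_s.
$$
*Then the output $i$ of every call $\mathrm{Search}_j((h_i),a,b,\tau)$ in the execution satisfies*
$$
\big[\,i-1=a\ \text{ or }\ Ph_{i-1}\ge\tau-E_j\,\big]
\quad\text{and}\quad
\big[\,i=b\ \text{ or }\ Ph_i\le\tau+E_j\,\big]. \tag{B.4}
$$

*Proof.* Step 1 preserves $a<b$, because $B_{t-1}$ lies strictly to the left of $B_t$. Afterwards no block is contained in $(a,b)$. Indeed, if one of $B_{p+1},\dots,B_{q-1}$ has index at most $t-1$, then $a$ has moved into $B_{t-1}$. If one has index at least $t$, then $b$ has moved into $B_t$.

Two separators in $(a,b)$ would force a whole block into $(a,b)$. So at most one separator remains, and Step 2 removes it. The set $(a,b)$ is then empty or lies in one run, as Step 3 requires. Each call makes at most $22$ queries and at most two recursive calls, which gives the query count.

We prove (B.4) by downward induction on $j$. For $j=J$ it is immediate. For $j<J$, we claim that
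$$
Ph_a\ge\tau-E_j\ \text{ whenever $a$ has moved},\qquad Ph_b\le\tau+E_j\ \text{ whenever $b$ has moved}. \tag{B.5}
$$
If $a$ moves in Step 1, the induction hypothesis gives $P\bar h_{t-1}\ge\tau-E_{j+1}$. One of the ten averaged functions has at least this mean. The function with the largest answer therefore has mean at least $\tau-E_{j+1}-2e_j=\tau-E_j$. If $a$ moves in Step 2, then $Ph_a>\tau-e_j\ge\tau-E_j$. The argument for $b$ is symmetric.

Let $i$ be the output of Step 3. If $i-1$ is the current value of $a$, then either it is the original value or (B.5) applies. Otherwise the induction hypothesis for the centered chain gives
$$
P(h_{i-1}-c_A)\ge\tau-y-E_{j+1}.
$$
Since $|y-Pc_A|\le e_j$, it follows that $Ph_{i-1}\ge\tau-E_j$. The second half of (B.4) is symmetric. ∎

## C. Proofs

### C.1 Proof of Theorem 2

If $n<5$, then $\varepsilon\ge1$ for a suitable $C$. In that case $J=0$, and the claim holds with means over empty samples set to zero. Assume $n\ge5$, and note that $r\le3\log(1/\delta)$.

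**Step 1: The subsamples fit.** The samples $U$ and $U'$ use at most $2n/5$ observations. The samples $S_j$ use at most $(n/10)\sum_{j\ge0}(j+1)^{-2}\le n/5$ in all repetitions together. If $J\ge1$, then $(3/2)^J\le\kappa$, and
$$
\sum_{j<J}|G_j|\le\frac{8000\,\ell}{v}\sum_{j<J}(3/2)^j\le\frac{16000\,\ell\kappa}{v}\le\frac{16000\,n}{C_0}\le\frac n5
$$
for large $C_0$.

Also, if $J\ge1$, then $nv/r\ge C_0\kappa^2\ge C_0(9/4)^J$. Put $x_j=n/(10r(j+1)^2)$. For $j<J$,
$$
x_jv_j\ge\frac{C_0(3/2)^j}{10(j+1)^2}\ge2\sqrt{Q_j}.
$$
The last inequality holds for all $j$ once $C_0$ is large, because $3/2>\sqrt2$. In particular $x_j\ge2$, so
$$
N_j\ge x_j/2,\qquad N_jv_j\ge\sqrt{Q_j}. \tag{C.1}
$$

From now on, condition on samples $G_j$ for which the conclusion of Lemma 2 holds.

**Step 2: The last level.** The definition of $J$ gives $(3/2)^{J+1}>\kappa$, and hence
$$
v_J\le\frac{3v}{2\kappa}=\frac32\max\Big\{\frac{vr}{\ell},\ \frac{C_0\ell}{n}\Big\}.
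$$
The $m$ functions at level $J$ are independent of $U$. By (B.1) with $x=2\ell$ and a union bound, with probability at least $1-\delta/4$,
$$
e_J\le C\Big(\sqrt{\frac{v_J\ell}{n}}+\frac\ell n\Big)\le C\Big(\sqrt{\frac{vr}{n}}+\frac\ell n\Big). \tag{C.2}
$$
Condition also on such a sample $U$.

**Step 3: The other levels.** Fix one repetition and a level $j<J$. Draw the noise sequence of every level in advance, and condition on the samples and noise of all levels other than $j$. Each level-$j$ query is then a function of the earlier level-$j$ answers.

Every possible query lies in the convex hull of a level-$j$ chain. It is therefore bounded by $1$ and has second moment at most $v_j$. Append zero functions until there are exactly $Q_j$ queries. By (C.1), Lemma 1 applies and gives
$$
\mathbb E e_j\le\big(5+\sqrt{2\log(2Q_j)}\big)\eta_j\le C(j+1)^{3/2}\Big(\frac{2\sqrt2}{3}\Big)^{j/2}\sqrt{\frac{vr}{n}}.
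$$
Since $2\sqrt2/3<1$, these bounds sum to at most $C\sqrt{vr/n}$. By Markov's inequality, with probability at least $1/2$,
$$
\sum_{j<J}e_j\le2C\sqrt{vr/n}. \tag{C.3}
$$

Given the $G_j$ and $U$, the repetitions are independent. At least one satisfies (C.3), except with probability $2^{-r}\le\delta/4$. By Lemma 3 and (C.2), the output of that repetition has violation at most $C(\sqrt{vr/n}+\ell/n)$.

**Step 4: The final choice.** The violations of the $r$ outputs involve at most $2r$ risks, at indices independent of $U'$. Apply (B.1) with $x=\log(16r/\delta)\le C\log(1/\delta)$. With probability at least $1-\delta/4$, all these risks are estimated to within
$$
e'=C\Big(\sqrt{\frac{v\log(1/\delta)}n}+\frac{\log(1/\delta)}n\Big).
$$
Each violation is then estimated to within $e'$, so the selected violation exceeds the smallest one by at most $2e'$. The four failure probabilities sum to at most $\delta$. ∎

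### C.2 Proof of Theorem 1

If $n<3$, then $\gamma>1$ and there is nothing to prove. Otherwise split off three disjoint samples of size $\lfloor n/3\rfloor$. Write $\gamma=5\varepsilon$ and $\beta=\alpha-\gamma$. The selector has three stages.

1. Let $\lambda_b$ be the first element of $\Lambda_0$ whose empirical risk on the first sample is at most $\beta+\varepsilon$. If there is none, let $b=m$.
2. Apply Theorem 2 to the second sample with this $b$, with $\tau=\beta+2\varepsilon$, and with failure probability $\delta/3$. Call the output $i$.
3. Let $\tilde R$ be the empirical risk of $\lambda_i$ on the third sample. Return $\lambda_i$ if $\tilde R\le\beta+4\varepsilon$, and return $\lambda_m$ otherwise.

Choose the constant in $\gamma$ so large that $\varepsilon\ge\sqrt{v/\lfloor n/3\rfloor}$ and each of the following events has probability at least $1-\delta/3$:

- all $k$ estimates in stage 1 have error at most $\varepsilon$;
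- the index $i$ is an $\varepsilon$-crossing;
- $|\tilde R-R(\lambda_i)|\le\varepsilon$.

This is possible by (B.1) and Theorem 2.

**Validity.** Since $R(\lambda_m)\le\beta$, either outcome of stage 3 satisfies
$$
R(\hat\lambda)\le\beta+4\varepsilon+|\tilde R-R(\lambda_i)|.
$$
The third sample is independent of $i$, so the last term has expectation at most $\sqrt{v/\lfloor n/3\rfloor}\le\varepsilon$. Hence $\mathbb E[L_{n+1}(\hat\lambda)]=\mathbb E[R(\hat\lambda)]\le\alpha$.

**Tightness.** Suppose all three events occur. Then $R(\lambda_b)\le\beta+2\varepsilon$, and every benchmark below $\lambda_b$ has risk greater than $\beta$. Whether or not $i=b$, we have $R(\lambda_i)\le\beta+3\varepsilon$. Stage 3 therefore returns $\hat\lambda=\lambda_i\le\lambda_b$, and $R(\hat\lambda)\le\alpha$. Finally, if $i>1$, then $R(\lambda_{i-1})\ge\tau-\varepsilon>\beta$. This proves (T). ∎

### C.3 Proof of Proposition 2

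Assume $\gamma\le\alpha_*/2$, and put $x=16n\gamma^2/\alpha_*$. Let
$$
\Lambda_1=(\Lambda_0\cup\{\lambda_{m-1}\})\setminus\{\lambda_m\},
$$
so that $|\Lambda_1|\ge k/2$. For $\lambda\in\Lambda_1$, obtain $\mathsf P_\lambda$ from the model $\mathsf P_0$ of Appendix A by lowering the mean at $\lambda$ to $\alpha-\gamma$.

Let $E=\{\hat\lambda=\lambda_m\}$. Then $\mathsf P_0(E)\ge1/2$ by (A.2), and $\mathsf P_\lambda(E)\le\delta$ by (T). The two models differ in one coordinate, so (A.1) gives $1/4\le\delta e^x$. In particular, $e^x\ge2$.

Under $\mathsf P_0$, the likelihood ratios $d\mathsf P_\lambda/d\mathsf P_0$ of the calibration sample are independent, with mean $1$ and second moment at most $e^x$. Their average $\Gamma$ therefore satisfies
$$
\frac14\le\mathsf P_0(E)-\frac1{|\Lambda_1|}\sum_{\lambda\in\Lambda_1}\mathsf P_\lambda(E)\le\mathbb E_{\mathsf P_0}|\Gamma-1|\le\sqrt{\frac{2e^x}{k}}.
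$$
Thus $k\le32e^x$, and $k/\delta\le128e^{2x}\le e^{9x}$. Taking logarithms gives the claim. ∎

### C.4 Proof of Proposition 3

Put
$$
d=\lceil\log_{4/3}m\rceil,\qquad M=\lceil2d/\delta\rceil,\qquad \epsilon_0=\sqrt{\frac{\log(4(d+4)M/\delta)}{2n}}.
$$
Start with $a=0$ and the given $b$. While $b-a>4M$, inspect the *window* formed by the first $M$ integers in the middle half of $[a,b]$.

- If the window contains consecutive indices $i-1,i$ with $\hat R_n(\lambda_{i-1})\ge\tau-2\epsilon_0$ and $\hat R_n(\lambda_i)\le\tau+2\epsilon_0$, return $i$.
- Otherwise choose a uniformly random pivot in the window. Move $a$ to it if its empirical risk exceeds $\tau$, and move $b$ to it if not.

Once $b-a\le4M$, return the first index in $(a,b)$ with empirical risk at most $\tau$, or $b$ if there is none.

Compare this with an ideal execution that uses the same random offsets for the pivots, compares $R$ with $\tau$, and never stops early. Each round shrinks $b-a$ to at most $3/4$ of its value, so there are at most $d$ rounds. The ideal windows and final interval contain at most $(d+4)M$ indices, and these are independent of the data. By Hoeffding's inequality, all their empirical risks have error at most $\epsilon_0$, except with probability $\delta/2$.

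Call an index *ambiguous* if its risk is within $\epsilon_0$ of $\tau$. The probability that some ideal pivot is the only ambiguous index of its window is at most $d/M\le\delta/2$.

Exclude both exceptional events, and consider a window shared by the two executions in which the real one does not stop. After the first estimate that is at least $\tau-2\epsilon_0$, all later estimates in the window exceed $\tau+2\epsilon_0$. The window thus has at most one ambiguous index, and the pivot is not ambiguous. So both executions make the same move.

By induction, the real execution follows the ideal one until it returns. An early return is a $3\epsilon_0$-crossing, and a final return is an $\epsilon_0$-crossing. Since $\epsilon_0\le C\sqrt{\log(\log(2m)/\delta)/n}$, the first assertion follows. The second follows by using this procedure in stage 2 of Appendix C.2, with $v=1$ and Hoeffding's inequality in stages 1 and 3. ∎
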